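# Uniformly convex renorming and Bregman quasi-nonexpansiveness of power bounded operators in superreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract :** We prove that every power bounded linear operator on a superreflexive Banach space is nonexpansive for an equivalent norm which is uniformly convex and uniformly smooth, with moduli of power type. Thus Sz.-Nagy's similarity question, which has a negative answer for Hilbert norms, has a positive answer for uniformly convex norms. Consequently, a bounded linear operator on such a space is Bregman totally asymptotically quasi-nonexpansive for some function satisfying the usual hypotheses if and only if it is Bregman relatively nonexpansive for some such function, and if and only if it is power bounded. We also show that the renorming theorem fails for two commuting operators on Hilbert space, and that its exponents must depend on the power bound.

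**Keywords :** Bregman totally asymptotically quasi-nonexpansive mapping; power bounded operator; uniformly convex renorming; similarity problem

**2020 Mathematics Subject Classification :** 47H09; 46B03; 47A35

---

## 1 Introduction

In 1967, Bregman [1] proposed to measure the progress of an iteration by
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle ,$$
where the convex function $f$ may be fitted to the problem. Let $E$ be a real reflexive Banach space. We call $f:E\to\mathbb R$ *admissible* if it satisfies the customary hypotheses: it is a Legendre function, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and it is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Such a function exists exactly when $E$ is *superreflexive*, that is, has an equivalent uniformly convex norm (see [2]).

A mapping $T:E\to E$ with nonempty fixed point set $F(T)$ is called

1. *Bregman quasi-nonexpansive* if $D_f(z,Tx)\le D_f(z,x)$ for all $z\in F(T)$ and $x\in E$;
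2. *Bregman relatively nonexpansive* if, in addition, $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$ imply $z\in F(T)$;
3. *Bregman totally asymptotically quasi-nonexpansive* if
$$D_f(z,T^nx)\le D_f(z,x)+v_n\zeta(D_f(z,x))+\mu_n\qquad(z\in F(T),\ x\in E,\ n\ge1),$$
where $v_n,\mu_n\ge0$ tend to $0$, and $\zeta$ is continuous and strictly increasing with $\zeta(0)=0$.

In 2016, Bunpatcharacharoen [3] studied a shrinking projection scheme for a system of equilibrium problems and two mappings $T,S$ of the third class. It evaluates $T^n$ and $S^n$ at step $n$ and assumes uniform asymptotic regularity. Schemes for the second class, such as that of Chen, Cho and Agarwal [4], need neither. Since $f$ is at our disposal, three questions arise. Which mappings belong to these classes for *some* $f$? Is the third class then larger than the second? Can one $f$ serve two mappings?

For linear operators these questions meet a classical problem. An operator $T$ is *power bounded* if $\sup_n\|T^n\|<\infty$. In 1947, Sz.-Nagy [5] proved that if $T$ and $T^{-1}$ are power bounded on a Hilbert space, then $T$ is an isometry for an equivalent Hilbert norm. He later asked whether power boundedness of $T$ alone makes $T$ nonexpansive for such a norm. In 1964, Foguel [6] gave a counterexample, and in 1997, Pisier [7] gave a polynomially bounded one.

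Positive results are known for uniformly convex norms. In 2007, Bader, Furman, Gelander and Monod [8] showed that a bounded *group* of operators on a superreflexive space preserves an equivalent uniformly convex and uniformly smooth norm. The starting point is the supremum of a uniformly convex norm along orbits. This need not be uniformly convex when the operators are not uniformly bounded below. In the same year, Guirao and Hájek [9] treated one noninvertible family, the partial sum projections of a Schauder basis.

In this paper, motivated by [3] and by these results, we prove the renorming theorem for every power bounded operator on a superreflexive space, and more generally for bounded semigroups with totally ordered time (Theorem 3.1). To our knowledge this is new even in Hilbert space. We then answer the three questions for linear operators (Theorems 3.2 and 3.3) and show that no fixed exponent is possible (Theorem 3.4). As applications we obtain a variation inequality for ergodic averages and a maximal inequality for noisy Mann iterations.

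Building norms from trees and martingales is the method of Enflo [10] and Pisier [11]. The difficulty here is that the operator may erase a difference between two branches as soon as it has been counted. We overcome it by comparing each orbit with the *oldest* orbits in the subtrees containing it.

## 2 Preliminaries

For a function $g$ on a convex set, put
$$\Delta g(a,b)=\tfrac12g(a)+\tfrac12g(b)-g\big(\tfrac{a+b}2\big).$$
A norm is *$q$-convex* if its modulus of convexity is at least $c\varepsilon^q$, and *$p$-smooth* if its modulus of smoothness is at most $C\tau^p$. The letters $c,C$ denote positive constants which may change from line to line.

**Lemma 2.1.** (See [10, 11, 12].) *Let $1<p\le2\le q<\infty$, and let $N$ be an equivalent norm on $E$.*

1. *If $E$ is superreflexive, so is $E^*$.*
2. *If $N$ is uniformly convex and $\eta>0$, then $\Delta(N^2)(a,b)$ has a positive lower bound for $a,b$ in a given bounded set with $N(a-b)\ge\eta$. If $N$ is also uniformly smooth, then $\frac12N^2$ is admissible.*
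3. *$N$ is $q$-convex if and only if $\Delta(N^q)(a,b)\ge cN(a-b)^q$ for all $a,b$. It is $p$-smooth if and only if*
$$N(x+y)^p+N(x-y)^p\le2N(x)^p+CN(y)^p\qquad(x,y\in E).\tag{2.1}$$
4. *If $1/p+1/q=1$, then $N$ is $p$-smooth if and only if its dual norm is $q$-convex.*

*In (3) and (4) the constants depend only on each other and on the exponents.*

**Lemma 2.2.** [13] *For $0<\alpha<1$, the Fourier partial sum operators are uniformly bounded on $L^2([-\pi,\pi],|\theta|^\alpha d\theta)$.*

The function $D_f(0,\cdot)$ need not be convex. For linear operators we can pass to one that is.

**Lemma 2.3.** *Let $f$ be admissible, $g=D_f(\cdot,0)$, and let $T$ be bounded and linear. If $T$ is Bregman quasi-nonexpansive, then $g\circ T\le g$. If $T$ is Bregman totally asymptotically quasi-nonexpansive, then it is power bounded and*
$$\limsup_{n\to\infty}\ \sup_{\|x\|\le1}\big(g(T^nx)-g(x)\big)\le0.\tag{2.2}$$

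***Proof.*** We have $0\in F(T)$ and $D_f(0,sx)=s^2\frac{d}{ds}\big(g(sx)/s\big)$. Hence
$$g(x)=\frac{g(rx)}r+\int_r^1D_f(0,sx)\frac{ds}{s^2}\qquad(0<r<1).\tag{2.3}$$
As $r\to0$, the first term tends to $0$ uniformly on bounded sets. This gives the first assertion.

In the second case, $D_f(0,T^nx)$ is bounded in $n$ for each $x$. For $\|z\|\le1$, convexity gives $\langle\nabla f(y),z\rangle\le D_f(0,y)+f(z)-f(0)$, so $\nabla f(T^nx)$ is bounded. Since $f(y)-f(0)\le\|\nabla f(y)\|\|y\|$, the growth condition on $f$ bounds $T^nx$. By the uniform boundedness principle, $T$ is power bounded.

On the unit ball we have $D_f(0,T^nx)\le D_f(0,x)+\varepsilon_n$ with $\varepsilon_n\to0$. By (2.3),
$$g(T^nx)-g(x)\le g(rT^nx)/r+\varepsilon_n/r.$$
Let $n\to\infty$ and then $r\to0$. □

Let $G$ be a totally ordered abelian group, for example $\mathbb Z$ or $\mathbb R$. A *semigroup over $G$* is a family $(T_t)_{t\in G,\,t\ge0}$ of bounded linear operators with $T_0=I$ and $T_{s+t}=T_sT_t$. No continuity in $t$ is assumed. We call $g$ a *Lyapunov function* if $g\circ T_t\le g$ for all $t\ge0$.

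A *binary tree* is a nonempty finite set of words in $0,1$, closed under initial segments, in which each node $v$ has either both children $v0,v1$ or neither. It is *complete of height $m$* if it consists of all words of length at most $m$. A random leaf is chosen by fair coin tosses. We write $\mathbb P(v)$ for the probability that its branch passes through $v$, and $\mathbb E_v$ for expectation conditional on this event.

**Definition 2.4.** An *orbit tree* is a binary tree whose nodes carry times $t_v\in G$ and vectors $x_v\in E$ subject to the following rule. Put $x_v(t)=T_{t-t_v}x_v$ for $t\ge t_v$. Then, at each internal node,
$$t_{v0},t_{v1}\le t_v,\qquad x_v=\tfrac12\big(x_{v0}(t_v)+x_{v1}(t_v)\big).$$
The *gap* at $v$ is $d_v=\|x_{v0}(t_v)-x_{v1}(t_v)\|$. The tree *reaches* $x$ if $x=x_\emptyset(t)$ for some $t\ge t_\emptyset$.

Thus time runs from the leaves to the root, and $x_v(t)=\mathbb E_v\,x_\omega(t)$, where $\omega$ is the random leaf. In a set of leaves, one with least time is called *oldest*. Two trees reaching $a$ and $b$ can be *joined*: translate their times so that $a$ and $b$ are reached simultaneously, and add a root at that time. The new tree reaches $(a+b)/2$ and has gap $\|a-b\|$ at its root.

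**Definition 2.5.** An *$\varepsilon$-split family of height $m$* is a complete binary tree of height $m$ with times $t_{v0},t_{v1}\le t_v$ and with vectors $x_\omega$ at its leaves, such that for each internal node $v$ the two sets
$$\operatorname{conv}\{x_\omega(t_v):\omega\text{ extends }vi\},\qquad i=0,1,$$
are at distance at least $\varepsilon$.

## 3 Main Results

**Theorem 3.1.** *Let $E$ be a superreflexive Banach space, and let $(T_t)$ be a semigroup over a totally ordered abelian group with $\sup_t\|T_t\|\le M$. Then there are $1<p\le2\le q<\infty$ and an equivalent $q$-convex and $p$-smooth norm $N$ on $E$ such that*
$$N(T_tx)\le N(x)\qquad(x\in E,\ t\ge0).$$
*The exponents, the constants in both moduli and the equivalence constants depend only on $E$ and $M$. In particular, this applies to the powers of any power bounded linear operator.*

***Proof.*** Fix an equivalent uniformly convex norm $|\cdot|$. Throughout the proof we use the equivalent norm
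$$\|x\|=\sup_t|T_tx|,$$
for which every $T_t$ is nonexpansive. Let $B$ be its open unit ball. By Lemma 2.1, for every $\eta>0$ there is $\gamma(\eta)>0$ such that
$$\Delta(|\cdot|^2)(a,b)\ge\gamma(\eta)\qquad(a,b\in B,\ \|a-b\|\ge\eta).\tag{3.1}$$
All constants below depend on the semigroup only through $M$.

**Step 1.** *If $k>2/\gamma(\varepsilon/2)$, there is no $\varepsilon$-split family of height $m=2^k$ with vectors in $B$.*

Suppose that there is one. For each node $v$, fix an oldest leaf $o(v)$ among those extending $v$. For a leaf $\omega$, let $\omega|i$ be its initial segment of length $i$. Since $t_{o(\omega|i)}\le t_\omega$, we may define
$$u_i(\omega)=x_{o(\omega|i)}(t_\omega)\in B,\qquad1\le i\le m.$$
For $I\subset\{1,\dots,m\}$, let $u_I(\omega)$ be the mean of these vectors over $i\in I$. Let $I$ run over the dyadic intervals of length at least $2$, with left and right halves $I^-$ and $I^+$. Telescoping gives
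$$\sum_I\frac{\#I}m\,\Delta(|\cdot|^2)\big(u_{I^-}(\omega),u_{I^+}(\omega)\big)\le\frac1m\sum_{i=1}^m|u_i(\omega)|^2\le1.\tag{3.2}$$

Fix $I$ and a node $v$ of length $\max I^-$, and let $\omega$ extend $v$. The vector
$$a=T_{t_v-t_\omega}u_{I^-}(\omega)=\frac1{\#I^-}\sum_{i\in I^-}x_{o(v|i)}(t_v)$$
does not depend on $\omega$. On the other hand, $T_{t_v-t_\omega}u_{I^+}(\omega)$ lies in the convex hull associated with the child of $v$ that $\omega$ extends. One of the two hulls is at distance at least $\varepsilon/2$ from $a$. Since $T_{t_v-t_\omega}$ is nonexpansive,
$$\|u_{I^-}(\omega)-u_{I^+}(\omega)\|\ge\varepsilon/2$$
for at least half of the leaves extending $v$, and hence for at least half of all leaves.

Take expectations in (3.2), and use (3.1) and $\sum_I\#I/m=k$. We obtain $k\gamma(\varepsilon/2)/2\le1$, a contradiction.

**Step 2.** *Complete orbit trees in $B$ with all gaps at least $\varepsilon$ have bounded height.*

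We find integers $D_m$ such that every such tree of height $D_m$ yields an $(\varepsilon/2)$-split family of height $m$. The leaves of this family will be pairs $(t_w,x_w)$ from the tree, and its times will be at most $t_\emptyset$. Step 1 then gives the claim.

Take $D_0=0$. Suppose that $D=D_{m-1}$ has been found, and put $D_m=1+D(\lceil2^{D+3}/\varepsilon\rceil+1)$. Choose a functional $\varphi$ of norm one such that the numbers $s(w)=\varphi(x_w(t_\emptyset))$ satisfy $s(0)-s(1)\ge\varepsilon$. These numbers lie in $[-1,1]$, and the value at an internal node is the mean of the values at its children.

Start at $u=0$. If a descendant within $D$ generations of $u$ has value below $s(u)-\varepsilon/4$, then another one in the same generation has value above $s(u)+2^{-D}\varepsilon/4$. Move $u$ to the latter and repeat. After at most $2^{D+3}/\varepsilon$ moves, we find a complete subtree of height $D$ on which $s\ge s(0)-\varepsilon/4$. Starting from the node $1$, we similarly find one on which $s\le s(1)+\varepsilon/4$.

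Apply the induction hypothesis to these two subtrees, and place the resulting families under a root with time $t_\emptyset$. The functional $\varphi$ separates the two hulls at this root by $\varepsilon/2$, as required.

**Step 3.** Define the *$\varepsilon$-weight* of an orbit tree as $\sum_{d_v\ge\varepsilon}\mathbb P(v)$. This is the expected number of gaps of size at least $\varepsilon$ along a branch. Let $V(\varepsilon)$ be its supremum over all orbit trees in $B$. *Then $V(\varepsilon)<\infty$ for every $\varepsilon>0$.*

We adapt a convexification argument of Grelier and Raja [14]. For $x\in B$, let $r(x)$ be the greatest height of a complete orbit tree in $B$ which reaches $x$ and has all gaps at least $\varepsilon$. By Step 2, $0\le r\le D$ for some $D$. Clearly $r(T_tx)\ge r(x)$. Truncating and joining trees gives
$$r\big(\tfrac{a+b}2\big)\ge\min\{r(a),r(b)\}+1\quad\text{if }\|a-b\|\ge\varepsilon.$$
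Thus $\psi=3^{-r}$ is a Lyapunov function, and $\Delta\psi(a,b)\ge\delta:=3^{-D}/6$ for such $a,b$.

Let $g$ be the supremum of the continuous affine minorants of $\psi$ on $B$. It is convex, and $0\le g\le1$. It is a Lyapunov function, because $\ell\le\psi$ implies $\ell\circ T_t\le\psi$.

Given $a,b\in B$, let $\ell$ be a continuous affine function supporting $g$ at $(a+b)/2$, and put
$$Z=\{x\in B:\psi(x)<\ell(x)+\delta\}.$$
This set is nonempty, since otherwise $\ell+\delta\le g$. Its diameter is at most $\varepsilon$, since otherwise $\psi<\ell$ at the midpoint of two of its points. The continuous convex function $\ell+\frac\delta2\operatorname{dist}(\cdot,\operatorname{conv}Z)$ lies below $\psi$ on $B$, and hence below $g$. Therefore
$$\Delta g(a,b)=\tfrac12(g-\ell)(a)+\tfrac12(g-\ell)(b)\ge\tfrac\delta4\big(\|a-b\|-\varepsilon\big).$$
In any orbit tree in $B$, it follows that $\frac12g(x_{v0})+\frac12g(x_{v1})-g(x_v)$ is nonnegative, and is at least $\delta\varepsilon/4$ when $d_v\ge2\varepsilon$. Multiplying by $\mathbb P(v)$ and summing gives $V(2\varepsilon)\le4/(\delta\varepsilon)$.

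**Step 4.** *Fix an integer $L>4V(1/10)$. Then*
$$V(\varepsilon)\le L\big(2+64V(2\varepsilon)\big)\qquad(\varepsilon>0).\tag{3.3}$$

For $x\in B$, let $-g_\varepsilon(x)$ be the supremum of the $\varepsilon$-weights of orbit trees in $B$ reaching $x$. Then $g_\varepsilon$ is an even Lyapunov function with values in $[-V(\varepsilon),0]$. Joining trees shows that
$$\Delta g_\varepsilon\ge0,\qquad\Delta g_\varepsilon(a,b)\ge1\ \text{ if }\|a-b\|\ge\varepsilon.\tag{3.4}$$
Being bounded and midpoint convex, $g_\varepsilon$ is convex.

Write $g=g_{2\varepsilon}$. The function $s\mapsto\Delta g(z+sy,z-sy)$ is convex and vanishes at $0$. So (3.4) implies
$$\Delta g(a,b)\ge\frac{\|a-b\|}{2\varepsilon}-1\qquad(a,b\in B).\tag{3.5}$$
Define the *drop* of an orbit tree in $B$ to be $\mathbb E\,g(x_\omega)-g(x_\emptyset)$. It is nonnegative.

*Claim. If, with probability at least $1/2$, a branch contains at least $L$ gaps of size at least $\varepsilon$, then the drop is at least $1/64$.*

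Suppose that the drop is smaller. Let $\ell$ be a continuous affine function supporting $g$ at $x_\emptyset$, and put
$$e_\omega=g(x_\omega)-\ell(x_\omega(t_\emptyset)).$$
Then $e_\omega\ge0$ and $\mathbb Ee<1/64$. Let $\omega,\omega'$ be leaves, let $\max\{t_\omega,t_{\omega'}\}\le t\le t_\emptyset$, and put $a=x_\omega(t)$ and $b=x_{\omega'}(t)$. Since $g$ is a Lyapunov function,
$$g\big(\tfrac{a+b}2\big)\ge\ell\big(T_{t_\emptyset-t}\tfrac{a+b}2\big)\ge\tfrac12\big(g(a)+g(b)-e_\omega-e_{\omega'}\big).$$
By (3.5),
$$\|x_\omega(t)-x_{\omega'}(t)\|\le\varepsilon(2+e_\omega+e_{\omega'}).\tag{3.6}$$

Call a leaf *good* if $e_\omega\le1$, and let $o$ be an oldest good leaf. Form a new orbit tree with the same nodes and times, and with leaf vectors
$$y_\omega=x_\omega-x_o(t_\omega)\ \text{ if $\omega$ is good},\qquad y_\omega=0\ \text{ otherwise}.$$
By (3.6), $\|y_\omega\|\le4\varepsilon$.

Consider an internal node $v$ with $\mathbb E_ve\le1/16$. Some good leaf extends $v$, so $t_o\le t_v$. For either child $w$ of $v$, (3.6) gives
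$$\|x_w(t_v)-x_o(t_v)-y_w(t_v)\|\le\varepsilon\,\mathbb E_w\big[(3+e)\mathbf 1_{\{e>1\}}\big]\le4\varepsilon\,\mathbb E_we.$$
The new gap at $v$ is therefore at least $d_v-8\varepsilon\,\mathbb E_ve\ge d_v-\varepsilon/2$.

By Doob's maximal inequality, a branch meets a node with $\mathbb E_ve>1/16$ with probability at most $1/4$. So, with probability at least $1/4$, a branch of the new tree contains at least $L$ gaps of size at least $\varepsilon/2$. Dividing its vectors by $5\varepsilon$, we get an orbit tree in $B$ whose $(1/10)$-weight is at least $L/4>V(1/10)$. This contradiction proves the Claim.

Now cut an arbitrary orbit tree in $B$ into blocks. Starting at the root, follow each branch until it has passed $L$ nodes with gap at least $\varepsilon$, or until it ends. In the first case, call the passage *complete* and start a new block at the node just reached, even if this node is a leaf. Give a block with root $u$ the mass $\mathbb P(u)$.

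Every branch has exactly one incomplete passage. Hence the blocks whose passage is complete with probability less than $1/2$ have total mass at most $2$. The drops of all blocks, multiplied by their masses, add up to the drop of the tree, which is at most $V(2\varepsilon)$. By the Claim, the remaining blocks have total mass at most $64V(2\varepsilon)$. Each block contributes at most $L$ times its mass to the $\varepsilon$-weight. This proves (3.3).

**Step 5.** *There is an equivalent $q_1$-convex Lyapunov norm, for some $q_1<\infty$.*

Since $V(2)=0$, (3.3) gives $1+V(2^{1-j})\le(64L)^j$. Define $q_1$ by $2^{q_1}=128L$, and put
$$h=\sum_{j\ge1}2^{-jq_1}g_{2^{1-j}}.$$
This is an even convex Lyapunov function on $B$ with values in $[-1,0]$. By (3.4), $\Delta h(a,b)\ge(\|a-b\|/4)^{q_1}$.

By convexity and evenness, $W(x)=\|x\|+h(x)-h(0)$ satisfies $\|x\|\le W(x)\le2\|x\|$. Hence $\{x\in B:W(x)\le1/4\}$ is the unit ball of a Lyapunov norm $N_1$ with $4\|x\|\le N_1(x)\le8\|x\|$.

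Let $a,b$ lie in this ball, and put $z=(a+b)/2$ and $s=(\|a-b\|/4)^{q_1}$. Then $W(z)\le1/4-s$ and $W(2z)\le1$. Thus
$$W((1+s)z)\le(1-s)W(z)+sW(2z)\le1/4.$$
So $N_1(z)\le(1+s)^{-1}\le1-s/2$, which proves that $N_1$ is $q_1$-convex.

**Step 6.** *Smoothness can be added.*

Apply Steps 1–5 to $(T_t^*)$ on $E^*$. By Lemma 2.1, we obtain an equivalent $p$-smooth Lyapunov norm $N_2$ on $E$, with $1<p\le2$. We combine the two norms by a variant of Asplund averaging [15]. Put
$$\Phi_n(x)=\inf_z\big\{N_1(x-z)^p+2^nN_2(z)^p\big\},\qquad\Phi=\sum_{n\ge0}4^{-n}\Phi_n.$$
These are even, convex, $p$-homogeneous Lyapunov functions, so $N=\Phi^{1/p}$ is an equivalent Lyapunov norm. Replacing $z$ by $z\pm y$ in the infimum gives
$$\Phi_n(x+y)+\Phi_n(x-y)\le2\Phi_n(x)+C2^nN_2(y)^p.$$
Summing, we see that $N$ satisfies (2.1).

Finally, let $N(a),N(b)\le1$ and $\varepsilon=N(a-b)>0$. By Step 5,
$$N_1\big(\tfrac{a+b}2\big)\le\max\{N_1(a),N_1(b)\}-\theta,\qquad\theta=c\varepsilon^{q_1}.$$
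If $|N_1(a)-N_1(b)|\le\theta$, this yields $\Delta(N_1^p)(a,b)\ge(\theta/2)^p$. Otherwise, strong convexity of $t^p$ on bounded intervals yields $\Delta(N_1^p)(a,b)\ge c\theta^2$. In both cases $\Delta(N_1^p)(a,b)\ge c\varepsilon^{2q_1}$.

On the unit ball of $N$, only vectors with $N_2(z)\le C2^{-n/p}$ matter in the infimum, so $0\le N_1^p-\Phi_n\le C2^{-n/p}$ there. Choose the least $n$ for which this error is at most half of the preceding lower bound. Then $4^{-n}\ge c\varepsilon^{4pq_1}$, and
$$\Delta\Phi(a,b)\ge4^{-n}\Delta\Phi_n(a,b)\ge c\varepsilon^{10q_1}.$$
Hence $N$ is $q$-convex with $q=10q_1$. □

We can now describe the linear members of the Bregman classes.

**Theorem 3.2.** *For a bounded linear operator $T$ on a superreflexive space $E$, the following are equivalent:*

1. *$T$ is power bounded;*
2. *$T$ is Bregman relatively nonexpansive for some admissible $f$;*
3. *$T$ is Bregman quasi-nonexpansive for some admissible $f$;*
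4. *$T$ is Bregman totally asymptotically quasi-nonexpansive for some admissible $f$.*

***Proof.*** The implications (2)⇒(3)⇒(4) are immediate, and (4)⇒(1) is in Lemma 2.3.

Assume (1), and take $N$ from Theorem 3.1. The mean ergodic theorem gives a bounded projection $P$ onto $F(T)$ with $PT=TP=P$. Put
$$f(x)=\tfrac12N(Px)^2+\tfrac12N(x-Px)^2.$$
This is half the squared norm of an $\ell_2$-sum of two uniformly convex and uniformly smooth spaces, so it is admissible. For $z\in F(T)$,
$$D_f(z,x)=D_f(z,Px)+\tfrac12N(x-Px)^2.$$
Replacing $x$ by $Tx$ preserves the first term and does not increase the second. The remaining condition in (2) holds because $I-T$ is weakly continuous. □

Total ordering of time was used to select oldest leaves. The next result shows that it cannot be omitted. Commuting operators that are separately, but not jointly, similar to Hilbert space contractions were constructed by Pisier [16]. Our example excludes all uniformly convex norms.

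**Theorem 3.3.** *For every $\varepsilon\in(0,1)$ there are commuting linear operators $T,S$ on $\ell_2$ such that:*

1. *$\|T^iS^j\|\le\sqrt{1+\varepsilon^2}$ for all $i,j\ge0$, and each of $T,S$ is nonexpansive for some equivalent Hilbert norm;*
2. *no equivalent uniformly convex norm makes both nonexpansive;*
3. *no admissible $f$ makes both Bregman totally asymptotically quasi-nonexpansive.*

***Proof.*** For an interval $I=[a,b]$ of positive integers, let $c(I)$ be its unique element divisible by the highest power of $2$. Let $H$ be the Hilbert sum of copies $H_I$ of $\mathbb R^2$. For $I\subset J$, define $U_{J,I}:H_I\to H_J$ by
$$U_{J,I}(\xi,\eta)=\begin{cases}(\xi,\eta),&c(J)=c(I),\\(\xi,\varepsilon\xi),&c(J)>c(I),\\(\xi,-\varepsilon\xi),&c(J)<c(I).\end{cases}$$
For $I\subset J\subset K$ we have $U_{K,J}U_{J,I}=U_{K,I}$. This is clear if $c(K)=c(J)$. Otherwise $c(K)\notin J$, so $c(I)$ and $c(J)$ lie on the same side of $c(K)$, and the identity again follows.

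On $H_{[a,b]}$, put $T=U_{[a,b+1],[a,b]}$ and $S=U_{[a-1,b],[a,b]}$, with $S=0$ when $a=1$. These operators commute. Each $T^iS^j$ sends distinct summands to distinct summands or to zero, which gives the norm bound.

Declare $U_{[a,b],[a,a]}(1,0)$ and $(0,1)$ to be orthonormal in each $H_{[a,b]}$. This defines an equivalent Hilbert norm for which $T$ is nonexpansive. For $S$, use $U_{[a,b],[b,b]}(1,0)$ instead. This proves (1).

Suppose that (2) or (3) fails. Let $g$ be the square of the norm in question, or $D_f(\cdot,0)$, respectively. Then $g$ is nonnegative and bounded on bounded sets, and (2.2) holds for both $T$ and $S$. By uniform or total convexity, there is $\delta>0$ such that $\Delta g(x,y)\ge\delta$ whenever $\|x\|,\|y\|\le2$ and $\|x-y\|=2\varepsilon$.

For $k\ge1$ and $i\ge0$, let $e_{k,i}$ be the vector $(1,0)$ in the summand indexed by $[i2^k+1,(i+1)2^k-1]$. The vectors
$$T^{2^k}e_{k,2i}\quad\text{and}\quad S^{2^k}e_{k,2i+1}$$
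are $(1,\varepsilon)$ and $(1,-\varepsilon)$ in the summand of $e_{k+1,i}$. Hence $m_k=\sup_ig(e_{k,i})$ satisfies $m_{k+1}\le m_k-\delta+o(1)$. This contradicts $0\le m_k<\infty$. □

Next we show that the exponents in Theorem 3.1 must depend on $M$. Multipliers of conditional bases are a familiar source of examples in similarity theory; see [17].

**Theorem 3.4.** *For every $q\ge2$ there is a power bounded operator $T$ on $\ell_2$, with $\|T^{n+1}-T^n\|=O(1/n)$, which is not nonexpansive for any equivalent $q$-convex norm. Nor is it Bregman quasi-nonexpansive for any admissible $f$ with $D_f(x,y)\ge c\|x-y\|^q$ on the unit ball. In particular, the function in Theorem 3.2(3) cannot always be strongly convex.*

***Proof.*** Choose $\alpha\in(0,1)$ with $q(1-\alpha)<2$. Let $H$ be the closed real span of $e_j=e^{ij\theta}$, $j\ge1$, in the space of Lemma 2.2. The partial sum projections $P_k$ of $(e_j)$ are uniformly bounded. By summation by parts, a multiplier $e_j\mapsto a_je_j$ has norm at most $C(|a_1|+\sum_j|a_{j+1}-a_j|)$.

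Put $Te_j=\exp(-4^{-j^2})e_j$ and $n_k=2^k4^{k^2}$. The multiplier estimate gives
$$\|T^n\|\le C,\qquad\|T^{n+1}-T^n\|\le C/n,\qquad\|T^{n_k}-(I-P_k)\|\le C2^{-k}.$$
If either negative assertion failed, Lemma 2.1 or Lemma 2.3 would give a convex function $g$, Lipschitz on bounded sets, with $g\circ T\le g$ and $\Delta g(a,b)\ge c\|a-b\|^q$ on the unit ball.

Fix $m$. Since $|\sum_{k<j\le m}e^{ij\theta}|\le\min\{m,\pi/|\theta|\}$, the vectors
$$z_k=R^{-1}\sum_{k<j\le m}e_j\qquad(0\le k\le m)$$
lie in the unit ball for $R=Cm^{(1-\alpha)/2}$. Also $(I-P_k)\frac{z_{k-1}+z_k}2=z_k$, and all the $e_j$ have the same norm. Hence
$$g(z_k)\le\tfrac12g(z_{k-1})+\tfrac12g(z_k)-cR^{-q}+C2^{-k}.$$
Summation gives $m\le CR^q\le Cm^{q(1-\alpha)/2}$, which is false for large $m$. □

We close with three consequences of Theorem 3.1. The first contains the theorem of [9], with moduli of power type.

**Corollary 3.5.** *Every Schauder basis of a superreflexive space is monotone for an equivalent norm that is $q$-convex and $p$-smooth for some $1<p\le2\le q<\infty$.*

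***Proof.*** Order the finitely supported integer sequences lexicographically. For $t>0$, let $T_t$ be the $k$th partial sum projection, where $k$ is the first index with $t_k\ne0$. With $T_0=I$, this is a bounded semigroup, and Theorem 3.1 applies. □

Avigad and Rute [18] proved a variation inequality for operators whose powers are bounded above and below, and a fluctuation bound for nonexpansive operators. After renorming, the uniform convexity argument behind the latter applies to every power bounded operator.

**Corollary 3.6.** *Let $T$ be a linear operator on a superreflexive space $E$ with $\sup_n\|T^n\|\le M$, and let $A_n=\frac1n\sum_{i<n}T^i$. There are $r,C<\infty$, depending only on $E$ and $M$, such that*
$$\sum_k\|A_{n_{k+1}}x-A_{n_k}x\|^r\le C\|x\|^r\qquad(x\in E,\ 1\le n_1<n_2<\cdots).$$

***Proof.*** Work in the norm of Theorem 3.1, with $\|x\|\le1$. Fix $\varepsilon\in(0,1]$, and let $\delta=c(\varepsilon/4)^q$, where $c\le1$ is the constant in the modulus of convexity. Call $k$ a *jump* if $\|A_{n_{k+1}}x-A_{n_k}x\|\ge\varepsilon$. We use the elementary bounds
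$$\|A_m-A_n\|\le2(m-n)/m\quad(m>n),\qquad\|A_mT^i-A_m\|\le2i/m.$$
By the first, each jump multiplies the index by at least $1+\varepsilon/2$. Choose $L=O(\varepsilon^{-1}\log(2/\varepsilon))$ with $(1+\varepsilon/2)^L\ge8/\delta$.

Suppose that $2L+1$ jumps occur between the indices $n$ and $n'$. The middle jump has an endpoint $m$ with $\|A_mx-A_nx\|\ge\varepsilon/2$, and both $n/m$ and $m/n'$ are at most $\delta/8$. Hence $\|A_mA_nx-A_nx\|\ge\varepsilon/4$, so $\|T^jA_nx-A_nx\|\ge\varepsilon/4$ for some $j<m$. The midpoint $y$ of these two vectors satisfies $\|y\|\le\|A_nx\|-\delta$. Thus
$$\|A_{n'}x\|\le\|A_{n'}y\|+4m/n'\le\|A_nx\|-\delta/2.$$
There are therefore $O(\varepsilon^{-q-1}\log(2/\varepsilon))$ jumps. Summing over dyadic $\varepsilon$ proves the assertion with $r=q+2$. □

The last corollary extends the usual supermartingale estimate for contractions (compare [19]) to power bounded operators, with adaptively chosen powers.

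**Corollary 3.7.** *Let $E,T,M$ be as in Corollary 3.6. There are $p>1$ and $C$, depending only on $E$ and $M$, with the following property. Let $(w_n)$ be $E$-valued martingale differences for a filtration $(\mathcal F_n)$, and let $\alpha_n\in[0,1]$ and $m_n\in\mathbb N$ be $\mathcal F_n$-measurable. If $x_0\in E$ and*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^{m_n}x_n+w_{n+1},$$
*then, for every $\lambda>0$,*
$$\mathbb P\Big(\sup_n\|x_n\|>\lambda\Big)\le C\lambda^{-p}\Big(\|x_0\|^p+\sum_n\mathbb E\|w_n\|^p\Big).$$

***Proof.*** We may assume that the sum is finite. Take $N$ and $p$ from Theorem 3.1, and write $x_{n+1}=y_n+w_{n+1}$, so that $N(y_n)\le N(x_n)$. By (2.1) and Jensen's inequality for $N(y_n-w_{n+1})^p$,
$$\mathbb E\big[N(x_{n+1})^p\mid\mathcal F_n\big]\le N(x_n)^p+C\,\mathbb E\big[\|w_{n+1}\|^p\mid\mathcal F_n\big].$$
Stop at the first $n$ with $\|x_n\|>\lambda$ and take expectations. □

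**Remark 3.8.** Theorems 3.1 and 3.2 are existence results and do not give an efficient way to evaluate $N$ or $f$.

Linearity cannot be dropped from the implication (4)⇒(3) of Theorem 3.2. In $\mathbb R^2$, let $e$ be a unit vector, and let $\sigma:[0,1]\to\mathbb R^2$ traverse a semicircle from $0$ to $2e$ at constant speed. The Lipschitz mapping $Tx=\sigma(\max\{0,1-2\|x-e\|\})$ satisfies $T^2=0$, so it is totally asymptotically quasi-nonexpansive for $f=\frac12\|\cdot\|^2$. However, $Te=2e$, and $D_f(0,2e)>D_f(0,e)$ for every admissible $f$.
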